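\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{asu}{Assumption}

\title{Two squares for Muon: A short proof of exponential convergence of the Hamiltonian probability flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mustafi, Mukherjee and Sriperumbudur proved that the objective gap decays exponentially along the mean-field flow of regularized Muon with momentum, under gradient-dominance, coercivity and curvature hypotheses. Their proof rests on a two-sided equivalence between the Hamiltonian and a modified Lyapunov functional. We show that this equivalence is unnecessary, because the term it is used to control cancels against part of the friction. One completed square then makes the functional decay, and a second bounds the objective gap by it. The argument covers all admissible parameters and Hilbert-valued feature maps on product matrix spaces, and it improves both the exponent and the prefactor. The same cancellation shortens the proof of the fixed-step theorem and gives a discrete rate that tends to the continuous one as the step size vanishes.
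\end{abstract}

\section{Introduction}

Momentum complicates the analysis of an optimizer. The objective may rise for a while, and the energy that does decrease stalls whenever the momentum passes through zero. A convergence proof must therefore record how the gradient feeds the momentum.

For matrix parameters, a prominent momentum method is Muon \citep{jordan2024}, which steps along the polar factor of an averaged gradient. \citet{mms2026} smooth the polar factor, lift the method to probability measures, and obtain a damped Hamiltonian flow. Their main convergence result, Theorem~3 of that paper, is an explicit exponential bound on the objective gap. Their appendix extends it to Hilbert-valued features and to discrete time. The proof subtracts from the Hamiltonian $H$ a multiple of the force-momentum alignment $C$, and shows that $L=H-\alpha C$ is bounded above and below by multiples of $H$. It then passes from $L'$ to $H$, from $H$ to $L$, and finally from $L$ back to $H$.

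This suggests a question: \textit{\textbf{Does the convergence theorem require a comparison between the Lyapunov functional and the Hamiltonian at all?}}

It does not. Friction at rate $\gamma$ contributes $\alpha\gamma C$ to $L'$. If we aim at a rate $q$ and estimate $L'+qL$ directly, this contribution becomes $\alpha(\gamma-q)C$. Every rate in question satisfies $0<q\le\gamma$, so the cross term has only become smaller. The difference between $qL$ and $qH$ therefore needs no estimate of its own. After the chain rule, the theorem follows from two displayed inequalities, \eqref{eq:first} and \eqref{eq:second} in Appendix~\ref{app:main}.

The tools are classical. We keep the functional of \citet{mms2026}, whose initial value appears in their statement. Gradient-velocity corrections of this kind were used by \citet{haraux1998} and \citet{polyak2017}, and modified energies are central to hypocoercivity \citep{villani2009}. Building the rate into a quadratic-form inequality is standard in the control approach to optimization \citep{fazlyab2018}. The closest Euclidean precedent is the analysis of the heavy ball under the Polyak--\L ojasiewicz (PL) condition by \citet{agv2022}. Energy dissipation with a nonquadratic kinetic term appears in \citet{maddison2018}, and Hamiltonian flows on measures in \citet{chen2023}. For a single matrix, \citet{liu2026} use the trace formula \eqref{eq:psi} below and derive the same dissipation identity. Their exponential PL rate concerns the flow without momentum. Our contribution is to carry out the direct estimate for the Muon flow and to recover the full theorem from it, with better constants. No lemma of \citet{mms2026} is used.

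\section{Regularized Muon and its Hamiltonian probability dynamics}

Let $\Theta=\prod_{b=1}^B\R^{m_b\times n_b}$ carry the Frobenius inner product. We view its elements as block-diagonal matrices with $n=\sum_b n_b$ columns. For $\eps>0$ set
\begin{equation}\label{eq:psi}
\Psi(P)=\tr\,(P^\top P+\eps^2I)^{1/2}-n\eps\ \ge 0,
\qquad
G(P)=P(P^\top P+\eps^2I)^{-1/2}.
\end{equation}
Thus $G$ is the blockwise regularized orthogonalization $\operatorname{Orth}_\eps$. It sends each singular value $s$ to $s/\sqrt{s^2+\eps^2}$.

Let $\mathcal H$ be a real Hilbert space, and let $F:\Theta\to\mathcal H$ and $R:\mathcal H\to\R$. The objective is $J(\rho)=R(\int F\dd\rho)$, and its infimum $J_\star$ is assumed finite. For $\gamma>0$, the Muon flow is the law $\mu_t$ of a solution $(W_t,P_t)_{t\ge0}$ of
\begin{equation}\label{eq:flow}
\dot W_t=-G(P_t),\qquad
\dot P_t=\gamma(a_t-P_t),\qquad
a_t=DF(W_t)^*\nabla R\bigl(\E F(W_t)\bigr),
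\end{equation}
with random initial data. These are the characteristics that represent the phase-space equation in \citet{mms2026}. The scalar setting of their Theorem~3 is $B=1$, $\mathcal H=\R$.

\begin{asu}[Regularity]\label{ass:reg}
The maps $F$ and $R$ are $C^1$, the pair $(W_0,P_0)$ is integrable, and either $DF$ is bounded or $W_0$ is bounded.
\end{asu}

This includes both the global and the compactly supported regimes of that paper. With $\rho_t=\Law(W_t)$, write
\[
\begin{aligned}
U_t&=J(\rho_t)-J_\star, & K_t&=\E\Psi(P_t), & D_t&=\E\ip{P_t}{G(P_t)}, & H_t&=K_t+\gamma U_t,\\
A_t&=\E\norm{a_t}^2, & Q_t&=\E\norm{P_t}^2, & C_t&=\E\ip{a_t}{P_t}.
\end{aligned}
\]
The next proposition collects known facts. Appendix~\ref{app:diss} proves them from the definitions.

\begin{proposition}[Kinetic potential and dissipation]\label{prop:diss}
The function $\Psi$ is convex and $C^1$, with $\nabla\Psi=G$, $\norm{G}\le\sqrt n$ and $\Psi(P)\le\ip{P}{G(P)}$. Under Assumption~\ref{ass:reg}, $H_t'=-\gamma D_t$ along \eqref{eq:flow}.
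\end{proposition}

\section{Continuous-time convergence from two squares}

\begin{asu}[Hypotheses along the trajectory]\label{ass:traj}
There are constants $\kappa_K,\kappa_D,\lambda,\Lambda>0$, $\chi\ge1$ and $\sigma\ge0$ for which the following hold on $t\ge0$.\\
(a) Coercivity: $\frac{\kappa_K}{2}Q_t\le K_t\le\chi D_t$ and $\kappa_DQ_t\le D_t$.\\
(b) PL and upper-gradient inequalities: $2\lambda U_t\le A_t\le2\Lambda U_t$.\\
(c) Curvature: $C$ is locally absolutely continuous and $C_t'\ge\gamma A_t-\gamma C_t-\sigma D_t$ a.e.
\end{asu}

Assumption~2 of \citet{mms2026} implies these conditions with the same constants. Part (a) is obtained by integrating their pointwise bounds, and part (c) is one side of their curvature condition.

\begin{theorem}[Exponential convergence]\label{thm:main}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:traj} hold, and put $M_C=\sqrt{\Lambda/(\gamma\kappa_K)}$. Let $r\in(0,2)$ and $\alpha>0$ satisfy
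\[
\alpha M_C<1,\qquad d:=\gamma-\alpha\sigma-\frac{\alpha\gamma}{2r\kappa_D}>0,
\]
and set
\[
q=\min\Bigl\{\frac d\chi,\ 2\lambda\alpha\Bigl(1-\frac r2\Bigr)\Bigr\},
\qquad c_{\alpha,r}=\frac{q}{1+\alpha M_C}.
\]
Then, for all $t\ge0$,
\begin{equation}\label{eq:main}
J(\rho_t)-J_\star
\ \le\ \frac{e^{-qt}\,(H_0-\alpha C_0)}{\gamma(1-\alpha^2M_C^2)}
\ \le\ \frac{e^{-c_{\alpha,r}t}\,(H_0-\alpha C_0)}{\gamma(1-\alpha M_C)}.
\end{equation}
\end{theorem}

The last expression in \eqref{eq:main} is exactly the bound of \citet[Theorem~3]{mms2026} and of its Hilbert-space extension. The middle one gains a factor $1+\alpha M_C$ in the exponent and in the prefactor. The proof is in Appendix~\ref{app:main}.

\begin{remark}[What has been removed]
The original argument proves $|C|\le M_CH$ by the Cauchy--Schwarz and arithmetic-geometric mean inequalities, and deduces $(1-\alpha M_C)H\le L\le(1+\alpha M_C)H$. It separately proves $L'\le-qH$. The upper comparison then closes the differential inequality, and the lower comparison leads back to $H$ and so to $U$. Here, the work that gave $L'\le-qH$ gives $L'\le-qL$ at once, and a single line bounds $U$ by $L$. The bound on $|C|$ and both comparisons with $H$ are gone.
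\end{remark}

In particular, the decay of $L$ no longer involves $\Lambda$, $\kappa_K$ or the condition $\alpha M_C<1$. These can be dropped altogether at the price of a different prefactor. The following by-product is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Convergence without an upper-gradient bound]\label{prop:free}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:traj}(c) hold, and that $D_t\ge\kappa_DQ_t$ and $A_t\ge2\lambda U_t$ for all $t$. Let $r\in(0,2)$ and $\alpha>0$ satisfy $d>0$, and define $q$ with $\chi=1$. Then
\[
J(\rho_t)-J_\star\le\frac{e^{-qt}}{\gamma}\max\Bigl\{H_0,\ \frac{H_0-\alpha C_0}{1-r/2}\Bigr\}.
\]
\end{proposition}

\section{Discrete-time convergence of the regularized Muon scheme}

Fix $0<h<1/\gamma$ and let $\beta=1-\gamma h$. The fixed-step scheme is
\begin{equation}\label{eq:scheme}
P_{k+1}=\beta P_k+\gamma h\,a_k,\qquad W_{k+1}=W_k-hG(P_{k+1}).
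\end{equation}
The force $a_k$ and the quantities $U_k,K_k,\dots$ are formed from $(W_k,P_k)$ as before. The following conditions are implied by the discrete hypotheses of \citet{mms2026}.

\begin{asu}[Hypotheses along the iterates]\label{ass:disc}
Parts (a) and (b) of Assumption~\ref{ass:traj} hold at every iterate, and $\E\norm{G(P_k)}^2\le L_G^2Q_k$. The maps $F$ and $R$ are twice differentiable. On every segment $W^s=(1-s)W_k+sW_{k+1}$, $0\le s\le1$, with $m^s=\E F(W^s)$, we have almost surely
\[
\norm{DF(W^s)}\le M_D,\quad \norm{D^2F(W^s)}\le M_{D,2},\quad
\norm{\nabla R(m^s)}\le M_R,\quad \norm{D^2R(m^s)}\le M_{R,2}.
\]
We put $\ell=M_RM_{D,2}+M_D^2M_{R,2}$ and $\sigma=L_G\ell/\kappa_D$.
\end{asu}

\begin{theorem}[Fixed-step convergence]\label{thm:disc}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:disc} hold. Let $r\in(0,2)$ and $0<\alpha<1/M_C$, and assume that
\[
d_h=\gamma-\alpha\sigma-\frac{\alpha\gamma}{2r\beta\kappa_D}
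-\frac{hL_G^2}{2\kappa_D}\Bigl(\frac{\gamma^2}{\beta}+\gamma\ell\Bigr),
\qquad
b_h=\alpha\gamma\Bigl(1-\frac{r}{2\beta}\Bigr)-\frac{\gamma^2h}{2\beta}
\]
are positive. Set $\bar q=\min\{d_h,\,2\lambda b_h/\gamma\}$ and $L_k=H_k-\alpha C_k$. Then $h\bar q<1$ and, for all $k\ge0$,
\[
0\le L_{k+1}\le(1-h\bar q)L_k,
\qquad
J(\rho_k)-J_\star\le\frac{(1-h\bar q)^k\,(H_0-\alpha C_0)}{\gamma(1-\alpha^2M_C^2)}.
\]
\end{theorem}

\begin{remark}[Comparison of the discrete rates]
The rate obtained by \citet{mms2026} is
\[
c_h=\frac1{1+\alpha M_C}\min\Bigl\{\frac{d_h\beta^2\kappa_D}{L_G},\ \frac{b_h}{\gamma/(2\lambda)+L_G\gamma^2h^2/\beta^2}\Bigr\}.
\]
Their constants satisfy $\kappa_D\le1/\eps=L_G$. Hence $c_h\le\bar q$, and Theorem~\ref{thm:disc} contains their estimate. Besides the equivalence of $L_k$ and $H_k$, their proof bounds the old kinetic energy $K_k$ by $D_{k+1}$ and $A_k$, which costs the factor $\beta^2\kappa_D/L_G$. That step also disappears, because we charge the decay to $K_{k+1}\le D_{k+1}$. As $h\downarrow0$, $\bar q$ tends to the rate $q$ of Theorem~\ref{thm:main} with $\chi=1$.
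\end{remark}

\begin{remark}[An explicit step size]
Let $d_0$ and $b_0$ be the values at $h=0$, and suppose $d_0>0$. If $\gamma h\le\frac12$, then $1/\beta\le1+2\gamma h\le2$. As in \citet{mms2026}, this gives $d_h\ge d_0-hB_d$ and $b_h\ge b_0-hB_a$, where
\[
B_d=\frac{\alpha\gamma^2}{r\kappa_D}+\frac{L_G^2(2\gamma^2+\gamma\ell)}{2\kappa_D},
\qquad B_a=\gamma^2(1+\alpha r).
\]
So every $h\le\min\{\frac1{2\gamma},\frac{d_0}{2B_d},\frac{b_0}{2B_a}\}$ is admissible, with $\bar q\ge\frac12\min\{d_0,2\lambda b_0/\gamma\}$. This range contains their interval $(0,h_\star]$, and this rate is at least their $c_\star$.
\end{remark}

\section{Conclusion}

The exponential convergence of regularized Muon follows from the chain rule and two completed squares. Placing the rate inside the Lyapunov inequality removes the comparison with the Hamiltonian, together with the loss in the constants that it caused, in both continuous and discrete time.

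\appendix
\section{Technical appendix}

\subsection{Proof of Proposition~\ref{prop:diss}}\label{app:diss}

\begin{proof}
Stack $P$ on top of $\eps I$ to form $\widehat P$, so that $\Psi(P)+n\eps=\|\widehat P\|_{\mathrm{nuc}}$. The matrix $O=\widehat P(P^\top P+\eps^2I)^{-1/2}$ has $n$ orthonormal columns and upper block $G(P)$, so $\norm{G(P)}\le\sqrt n$. For every $V\in\Theta$ we have $\|\widehat V\|_{\mathrm{nuc}}\ge\langle O,\widehat V\rangle$, with equality at $V=P$. Subtracting gives
\[
\Psi(V)\ge\Psi(P)+\ip{G(P)}{V-P}.
\]
Thus $\Psi$ is convex with the continuous subgradient $G$, and therefore $\nabla\Psi=G$. The choice $V=0$ gives $\Psi(P)\le\ip{P}{G(P)}$.

Fix a bounded time interval. Since $\|\dot W_t\|\le\sqrt n$, Assumption~\ref{ass:reg} bounds $DF(W_t)$ there by a deterministic constant. Hence $\E F(W_t)$ is continuous, $a_t$ is bounded, and $\norm{P_t}\le\norm{P_0}+\sup_{s\le t}\norm{a_s}$. By dominated convergence we may differentiate under the expectation:
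\[
U_t'=-\E\ip{a_t}{G(P_t)},\qquad K_t'=\gamma\,\E\ip{G(P_t)}{a_t-P_t}.
\]
Therefore $K_t'+\gamma U_t'=-\gamma D_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $L=H-\alpha C$. By the choice of $q$ and Assumption~\ref{ass:traj}(a),(b), we have $qK\le dD$, $qU\le\alpha(1-\frac r2)A$ and $0<q\le\gamma$. Using $H'=-\gamma D$ and (c), and then these bounds together with $D\ge\kappa_DQ$, we get for almost every $t$
\begin{equation}\label{eq:first}
\begin{aligned}
L'+qL
&\le\bigl[qK-(\gamma-\alpha\sigma)D\bigr]+\gamma\bigl[qU-\alpha A\bigr]+\alpha(\gamma-q)C\\
&\le-\frac{\alpha\gamma}{2r}\bigl(Q+r^2A\bigr)+\alpha(\gamma-q)C
\ \le\ -\frac{\alpha(\gamma-q)}{2r}\,\E\norm{P-ra}^2\ \le\ 0.
\end{aligned}
\end{equation}
Hence $L_t\le e^{-qt}L_0$. Next, since $\E\norm{\kappa_KP-\alpha a}^2\ge0$ and $A\le2\Lambda U$,
\begin{equation}\label{eq:second}
L\ \ge\ \gamma U+\frac{\kappa_K}2Q-\alpha C
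\ \ge\ \gamma U-\frac{\alpha^2}{2\kappa_K}A
\ \ge\ \gamma(1-\alpha^2M_C^2)\,U.
\end{equation}
This proves the first inequality in \eqref{eq:main}. It also shows $L_0\ge0$, which gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

\begin{proof}
Proposition~\ref{prop:diss} gives $K\le D$, so \eqref{eq:first} still applies and $L_t\le e^{-qt}L_0$. In the spirit of \citet{agv2022}, we replace \eqref{eq:second} by a second linear differential inequality.

Summing $\sqrt{s^2+\eps^2}-\eps\ge s^2/(2\sqrt{s^2+\eps^2})$ over singular values gives $K\ge D/2\ge\kappa_DQ/2$. So $N=H-\kappa_DQ/2$ satisfies $\gamma U\le N\le H$. Since $Q_0\le D_0/\kappa_D<\infty$, we may differentiate to get $Q'=2\gamma(C-Q)$. With $\nu=\gamma\kappa_D/\alpha$,
\[
N'=-\gamma(D-\kappa_DQ)-\gamma\kappa_DC\le\nu(L-H)\le\nu(e^{-qt}L_0-N).
\]
Also $q\le d\le\gamma-\gamma^2/(2r\nu)\le r\nu/2$. If $Z\ge0$ denotes the maximum in the statement, then $(\nu-q)Z\ge\nu(1-\frac r2)Z\ge\nu L_0$. Hence $y_t=N_t-Ze^{-qt}$ satisfies $y'\le-\nu y$ and $y_0\le0$. It follows that $\gamma U_t\le N_t\le Ze^{-qt}$.
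\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}

\begin{proof}
Drop the index $k$ and mark step $k+1$ by a plus. Write $\norm{V}_2^2=\E\norm{V}^2$ and
\[
g=G(P^+),\qquad X=\E\ip{a}{P^+},\qquad Y=\E\ip{a}{g}.
\]
The force $a^s=DF(W^s)^*\nabla R(m^s)$ on the segment $W^s=W-shg$ satisfies
\[
a^s-a=\bigl(DF(W^s)-DF(W)\bigr)^*\nabla R(m^0)+DF(W^s)^*\bigl(\nabla R(m^s)-\nabla R(m^0)\bigr).
\]
Since $\norm{\partial_sm^s}\le M_Dh\norm g_2$, the mean value inequality gives $\norm{a^s-a}_2\le s\ell h\norm g_2$. Now $U^+-U=-h\int_0^1\E\ip{a^s}{g}\dd s$ and $C^+=\E\ip{a^1}{P^+}$, so
\begin{equation}\label{eq:smooth}
U^+-U\le-hY+\tfrac12\ell h^2\norm g_2^2,
\qquad
C^+\ge X-\ell h\norm g_2\norm{P^+}_2\ge X-h\sigma D^+.
\end{equation}

Put $\omega=1-h\bar q$. Because $0<\bar q\le\gamma$, we have $\omega=\beta(1+h\tau)>0$ with $\tau=(\gamma-\bar q)/\beta\in[0,\gamma/\beta]$. Convexity gives $K^+-K\le\E\ip{g}{P^+-P}$. Substituting $P=(P^+-\gamma ha)/\beta$ here and in $C$ yields
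\begin{equation}\label{eq:momentum}
\begin{aligned}
\omega(K^+-K)&\le\gamma h(1+h\tau)(Y-D^+)\le\gamma h\bigl[(1+h\tau)Y-D^+\bigr],\\
\omega C&=(1+h\tau)(X-\gamma hA)\le(1+h\tau)X-\gamma hA.
\end{aligned}
\end{equation}
Insert \eqref{eq:smooth}, \eqref{eq:momentum}, $K^+\le D^+$ and $U\le A/(2\lambda)$ into the identity
\[
L^+-\omega L=\omega(K^+-K)+\gamma(U^+-U)+h\bar q\,(K^++\gamma U)-\alpha(C^+-\omega C).
\]
The result is
\[
\begin{aligned}
\frac{L^+-\omega L}{h}
&\le(\bar q-\gamma+\alpha\sigma)D^++\gamma\Bigl(\frac{\bar q}{2\lambda}-\alpha\Bigr)A
+\tau(\alpha X+\gamma hY)+\frac{\gamma\ell h}{2}\norm g_2^2\\
&\le(\bar q-d_h)D^++\Bigl(\frac{\gamma\bar q}{2\lambda}-b_h\Bigr)A\ \le\ 0.
\end{aligned}
\]
For the second line we used $X\le\frac r2A+\frac1{2r}Q^+$ and $Y\le\frac12(A+\norm g_2^2)$, followed by $\tau\le\gamma/\beta$, $\norm g_2^2\le L_G^2Q^+$ and $Q^+\le D^+/\kappa_D$. Thus $L_{k+1}\le\omega L_k$. Inequality \eqref{eq:second} holds at every iterate, and it gives both $L_k\ge0$ and the bound on the objective gap.
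\end{proof}

\end{document}
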